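\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\gauss}{\mathsf{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Overfitting Forces Counterfactuals:\\ A Near-Optimal Trade-Off for Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

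\begin{document}

\maketitle

\begin{abstract}
We study how easily counterfactual examples can be found for a classifier that overfits. \citet{veglianti} measured this by the $\varepsilon$-\textit{valid counterfactual probability} ($\varepsilon$-VCP), which they computed for flat and locally flat decision boundaries. We prove a finite-sample lower bound on the average $\varepsilon$-VCP in terms of the amount of overfitting, with no assumption on the shape of the boundary. It holds for every class of VC dimension at most $d$, trained on $m\le d$ points drawn from a mixture of Lipschitz images of Gaussians. Overfitted models behave at best like hyperplanes with margin of order $\sqrt{(d/m)\log(ed/m)}$, and this is optimal up to the logarithm. The proof also gives a law of robustness for deep ReLU networks with unbounded weights, and a nearly linear lower bound on the VC dimension of any total extension of large-margin halfspaces.
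\end{abstract}

\section{Introduction}
\label{sec:intro}
Modern classifiers have enough capacity to memorize their training labels, noise included. Their training error can then fall below the error that any predictor achieves on new data, a clear sign of \textit{overfitting}. Classical capacity bounds say nothing in this regime, so one would like to know what trace memorization leaves on the model.

\citet{veglianti} suggested looking for this trace in \textit{counterfactual examples} \citep{wachter}, that is, modified inputs on which the prediction changes. They defined the $\varepsilon$-VCP of a training point as the chance that a random perturbation of norm below $\varepsilon$ yields such an example. Their Theorem~4.2 expresses it through the margin for linear models. Their Theorem~4.3 treats non-linear models in the limit where $\varepsilon$ tends to the margin, after replacing the boundary by its tangent hyperplane. The step from overfitting to small margins is taken from earlier literature, and neither theorem involves the training or test error.

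Two obstacles stand between these formulas and a trade-off theorem. First, a small margin does not imply a large $\varepsilon$-VCP: the opposite class may be a tiny ball next to the input. Second, one must show that an overfitted model cannot keep its boundary away from the data, even though that boundary is chosen after seeing them.

We overcome both. Consider $m$ inputs in $\R^n$ with fluctuations of scale $\sigma$ per direction, and a class of VC dimension at most $d$, where $d\ge m$. For a tolerance $\eta$ and any radius $\varepsilon>\gamma_\star$, we show that with high probability every model $f$ in the class has average $\varepsilon$-VCP
\begin{equation}
\label{eq:headline}
\bar p^{\varepsilon}\;\ge\;\bigl(R^*-\widehat R(f)-\eta\bigr)\Bigl(1-\frac{\gamma_\star^2}{\varepsilon^2}\Bigr)^{n/2},
\qquad \gamma_\star=C_\eta\,\sigma\sqrt{\frac dm\log\frac{ed}{m}}.
\end{equation}
Here $R^*$ is the Bayes error and $\widehat R(f)$ is the training error. Our contributions are the following:
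\begin{itemize}
\item[$(i)$] We show that Gaussian concentration of measure holds at the training points, uniformly over any VC class (Theorem~\ref{thm:uniform}).
\item[$(ii)$] We prove the trade-off \eqref{eq:headline} for arbitrary decision boundaries (Theorem~\ref{thm:main}, our main result).
\item[$(iii)$] We show that linear models match its prefactor and its decay, and match $\gamma_\star$ up to the logarithm (Theorem~\ref{thm:linear}).
\item[$(iv)$] We bound the generalization gap through the fraction of training points with a nearby counterfactual inside the support of the data (Theorem~\ref{thm:gap}).
\item[$(v)$] We derive a law of robustness with no bound on the weights, and an $\Omega(n/\log n)$ bound for disambiguating large-margin halfspaces (Corollaries~\ref{cor:lip} and~\ref{cor:disamb}).
\end{itemize}

Section~\ref{sec:related} places these results in the literature, and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} develops the trade-off, and Section~\ref{sec:consequences} gives the two further applications. Section~\ref{sec:limitations} lists what remains open, and Section~\ref{sec:conclusion} concludes.

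\section{Related Work}
\label{sec:related}

\noindent\textit{\textbf{Model Overfitting and Laws of Robustness.}}
Following a conjecture of \citet{bln}, \citet{bs} proved that fitting noisy labels on $m$ unit-norm, isoperimetric inputs with $P$ parameters requires a Lipschitz constant of order $\sqrt{mn/P}$, up to logarithms. They cover the class in the supremum norm, which requires polynomially bounded parameters. \citet{peter} studies the law for log-concave inputs, and \citet{shmalo} removes the weight bound for two-layer piecewise-linear networks.

The closest result for classifiers is due to \citet{vonberg}. They bound the expected margin of overfitted members of a \textit{finite} class $\F$ at the scale $\sigma\sqrt{\log|\F|/m}$. For infinite classes they assume a bounded Lipschitz parametrization and control a normalized score margin, which can be smaller than the geometric margin. We obtain the same scale, up to a logarithm, for the geometric margins of the training points, with the VC dimension in place of $\log|\F|$. Our assumption on the inputs is stronger than isoperimetry. \citet{gao19} prove a VC lower bound for classes that robustly fit \textit{all} well-separated datasets, whereas we consider a single random one.

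\smallskip
\noindent\textit{\textbf{Counterfactual and Adversarial Examples.}}
The $\varepsilon$-VCP and the proposed trade-off are due to \citet{veglianti}. Concentration of measure is known to place most test points near the boundary of a \textit{fixed} classifier \citep{fawzi,mahloujifar}, and our data model follows the generative model of \citet{fawzi}. Those arguments do not apply to the points on which the classifier was trained.

\citet{ahhm} asked whether large-margin halfspaces extend to a total class whose VC dimension is independent of $n$. \citet{bkt} answered negatively using Ramsey theory, in a theorem stated without a rate. Corollary~\ref{cor:disamb} determines the rate up to a logarithm.

\smallskip
\noindent\textit{\textbf{Gaussian Interpolation.}}
For a single function, or a finite class, Theorem~\ref{thm:uniform} follows from the dual form of Talagrand's transport inequality \citep{talagrand,bg}. The envelope appearing in it is standard in Wasserstein-robust learning \citep{sinha,gao23}. Our proof borrows the Maurey--Pisier rotation \citep{pisier}, the vanishing-viscosity approach of \citet{bgl}, and offset complexities \citep{lrs}. To our knowledge, the new step is to combine them so that only \textit{gradients at one point} have to be covered. The VC dimension suffices for this.

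\section{Background and Preliminaries}
\label{sec:background}
Let $\F$ be a class of Borel classifiers $f:\R^n\to\{0,1\}$, and let $(\bx_i,y_i)_{i=1}^m$ be independent copies of a pair $(\bx,y)\in\R^n\times\{0,1\}$. We write
\[
R(f)=\Prob[f(\bx)\ne y],\qquad \widehat R(f)=\frac1m\sum_{i=1}^m\ind\{f(\bx_i)\ne y_i\},\qquad R^*=\E\min_{c\in\{0,1\}}\Prob[y=c\mid\bx].
\]
The number $d$ is any upper bound on the VC dimension of $\F$ with $d\ge m$. Norms are Euclidean, $\ball(\bx,\varepsilon)$ is an open ball, and $\nu(h)=\int h\,\mathrm d\nu$. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

\begin{definition}[Margin and $\varepsilon$-VCP, after \citealp{veglianti}]
A counterfactual for $\bx_i$ is a point $\bx'$ with $f(\bx')\neq f(\bx_i)$. It is $\varepsilon$-valid if $\|\bx'-\bx_i\|\le\varepsilon$. The margin $\gamma_i$ is the distance from $\bx_i$ to the set of its counterfactuals. If $\gamma_i<\varepsilon$, then $p_i^\varepsilon$ is the probability that a uniform point of the shell $\ball(\bx_i,\varepsilon)\setminus\ball(\bx_i,\gamma_i)$ is a counterfactual. Otherwise $p_i^\varepsilon=0$. The average $\varepsilon$-VCP is $\bar p^\varepsilon=\frac1m\sum_ip_i^\varepsilon$.
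\end{definition}
The inner ball contains no counterfactual, so
\begin{equation}
\label{eq:ball}
p_i^\varepsilon\ \ge\ \frac{\operatorname{vol}\{\bx'\in\ball(\bx_i,\varepsilon):f(\bx')\ne f(\bx_i)\}}{\operatorname{vol}\ball(\bx_i,\varepsilon)}.
\end{equation}
Our lower bounds are proved for the right-hand side. They therefore also cover perturbations drawn from the whole ball.

\begin{definition}[$(\sigma,k)$-Regular Data]
\label{def:data}
The data are $(\sigma,k)$-regular if the law of $\bx$ is a mixture $\mu=\sum_{j=1}^k\pi_j\mu_j$ with $\pi_j>0$, where $\mu_j$ is the image of a standard Gaussian under a $\sigma$-Lipschitz map $T_j:\R^q\to\R^n$. The latent dimension $q$ and the law of $y$ given $\bx$ are arbitrary. We denote the support of $\mu$ by $\M$.
\end{definition}
We assume this throughout. It covers Gaussian mixtures with arbitrary means and covariances at most $\sigma^2I$, and low-dimensional data produced by Lipschitz generators. It also covers the uniform law on the unit sphere $\mathbb S^{n-1}$, $n\ge3$, with $\sigma^2=3/(n-2)$ (Appendix~\ref{app:sphere}).

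We generate each sample by drawing a component $j_i$, then $\bx_i\sim\mu_{j_i}$, and then $y_i$ given $\bx_i$. Let $\pi_{jc}=\Prob[j_i=j,\,y_i=c]$, let $\widehat\pi_{jc}$ be the corresponding empirical frequency, and put $\kappa=\sum_{j,c}|\widehat\pi_{jc}-\pi_{jc}|$. We have $\E\kappa\le\sum_{j,c}\sqrt{\pi_{jc}/m}\le\sqrt{2k/m}$, and one sample changes $\kappa$ by at most $2/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:kappa}
\kappa\le\sqrt{2k/m}+\sqrt{2\log(2/\delta)/m}.
\end{equation}

\begin{definition}[Entropy Exponent]
A class $\Hc$ of Borel functions $\R^n\to[0,1]$ has entropy exponent $D$ if, for every probability measure $\nu$ and every $\zeta\in(0,1]$, it contains a $\zeta$-net in $L^2(\nu)$ of size at most $(e/\zeta)^D$.
\end{definition}
Recall that the pseudo-dimension of a class is the VC dimension of its subgraphs. For binary classes it equals the VC dimension.

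\begin{lemma}[Entropy of Smoothed Classes]
\label{lem:entropy}
Let $\Hc$ be a class of Borel functions $\R^n\to[0,1]$ with pseudo-dimension at most $d$, where $d\ge1$. Let $\bu$ be any random vector, possibly zero. The class of all functions $\bx\mapsto\E h(\bx+\bu)$ and $\bx\mapsto1-\E h(\bx+\bu)$, with $h\in\Hc$, has entropy exponent $5d$.
\end{lemma}
\begin{proof}
\citet{haussler} showed that a $\zeta$-separated subset of $\Hc$ in $L^1(\nu)$ has at most $e(d+1)(2e/\zeta)^d$ elements. Since $|h-h'|^2\le|h-h'|$, there is a $\zeta$-net in $L^2(\nu)$ of size at most $e(d+1)(2e/\zeta^2)^d\le(e/\zeta)^{4d}$. Apply this to the convolution of $\nu$ with the law of $\bu$. By Jensen's inequality, smoothing that net gives a $\zeta$-net of the smoothed class in $L^2(\nu)$. The complements cost a factor $2\le e/\zeta$.
\end{proof}

\section{The Impact of Overfitting on Counterfactual Examples}
\label{sec:theory}

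\subsection{Intuition}
Fix a classifier and a mixture component. One of the two predicted labels has mass at least $1/2$, so a fresh point typically lies within distance $O(\sigma)$ of that label's region. Every such point that receives the other label therefore has a nearby counterfactual. To fit below the noise level, a model must depart from the majority prediction on many training points.

The difficulty is that training points are not fresh. We show that choosing the model from a VC class increases the relevant distance only from $\sigma$ to roughly $\sigma\sqrt{d/m}$. We then apply this fact to local averages of the classifier, which turns one nearby counterfactual into a large volume of them.

\subsection{Concentration of Measure at the Training Points}
\begin{definition}[Counterfactual Envelope]
For $h:\R^n\to[0,1]$ and $r>0$, let
\[
h^{[r]}(\bx)=\sup_{\bx'\in\M}\Bigl\{h(\bx')-\frac{\|\bx'-\bx\|^2}{r^2}\Bigr\}.
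\]
\end{definition}
For $\bx\in\M$ the envelope lies in $[0,1]$. If it exceeds a level $a\ge0$, then $h$ exceeds $a$ at some point of $\M$ within distance $r$ of $\bx$.

\begin{theorem}[Uniform Concentration]
\label{thm:uniform}
Let $\Hc$ have entropy exponent $D$, and let $r>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\Hc$ satisfies
\begin{equation}
\label{eq:uniform}
\frac1m\sum_{i=1}^m\Bigl(\mu_{j_i}(h)-h^{[r]}(\bx_i)\Bigr)_+\ \le\ \frac{C\sigma^2}{mr^2}\Bigl((D+m)\log\Bigl(e+\frac r\sigma\Bigr)+\log\frac1\delta\Bigr).
\end{equation}
\end{theorem}
\begin{proof}[Proof Sketch]
We rotate the latent Gaussian sample towards an independent copy while smoothing $h$. Along the way we follow a soft maximum, which starts below the envelope and ends at the mean. Position and velocity are independent under the Gaussian law. Once the position is fixed, the gradients of the smoothed class form a set with small covering numbers, and this bounds the derivative of the soft maximum. A suitable temperature schedule makes the bound integrable. Appendix~\ref{app:uniform} contains the full proof.
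\end{proof}

For a class of exponent $5d$ with $d\ge m$, and failure probability $\delta/2$, the right-hand side of \eqref{eq:uniform} is at most
\[
\xi(r)=\frac{C_0\sigma^2}{mr^2}\Bigl(d\log\Bigl(e+\frac r\sigma\Bigr)+\log\frac2\delta\Bigr)
\]
for an absolute constant $C_0$. Given $\eta\in(0,1/2]$, we will use the sample size condition and the radius
\begin{equation}
\label{eq:calib}
m\ge C_1\frac{k+\log(2/\delta)}{\eta^2},\qquad r_\eta^2=C_1\sigma^2\,\frac d{\eta m}\log\frac d{\eta m}.
\end{equation}
If the absolute constant $C_1$ is large enough, then \eqref{eq:kappa} and \eqref{eq:calib} imply
\begin{equation}
\label{eq:small}
\kappa\le\eta/4,\qquad 2\xi(r_\eta)\le\eta/4.
\end{equation}
For the second inequality, put $u=d/(\eta m)\ge2$ and note that $\log(2/\delta)\le d$. Then $\xi(r_\eta)/\eta\le 2C_0\log(e+\sqrt{C_1u\log u})/(C_1\log u)$, which tends to $0$ uniformly in $u$ as $C_1$ grows.

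\subsection{Linking $\varepsilon$-Valid Counterfactual Probability to Overfitting}
We first use linear models to see how small the $\varepsilon$-VCP of an overfitted model can be. We then show that no class of the same capacity does much better.

\subsubsection{Case 1: Linear Models}
\begin{theorem}[Overfitting With Few Counterfactuals]
\label{thm:linear}
Let $n\ge d\ge16m$ be integers, let $\bx\sim N(0,\sigma^2I_n)$, and let $y$ be an independent fair coin, so that $R^*=1/2$. Let $\F$ be the class of homogeneous halfspaces in the first $d$ coordinates, whose VC dimension is $d$. With probability at least $1-e^{-d/32}$, some $f\in\F$ has $\widehat R(f)=0$ and, for all $i$ and all $\varepsilon>0$,
\[
p_i^\varepsilon\le\frac12\Bigl(1-\frac{\gamma_0^2}{\varepsilon^2}\Bigr)_+^{(n-1)/2},\qquad \gamma_0=\frac\sigma2\sqrt{\frac dm}.
\]
\end{theorem}
\begin{proof}
Let $X$ be the $m\times d$ matrix of the relevant coordinates. The least singular value of $X/\sigma$ is at least $\sqrt d-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem~II.13]{ds}. For $t=\sqrt d/4$ this is at least $\sqrt d/2$. The minimum-norm solution of $X\ba=(2y_i-1)_{i\le m}$ then has $\|\ba\|\le1/\gamma_0$. Its halfspace fits every label, and every margin equals $1/\|\ba\|\ge\gamma_0$.

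If $\varepsilon\le\gamma_0$, then $p_i^\varepsilon=0$. Otherwise, a perturbation drawn from the shell has a uniform direction and length below $\varepsilon$. It can cross the hyperplane only if the cosine of its angle with the normal is at least $\gamma_0/\varepsilon$. This has probability $\frac12I(z;\frac{n-1}2,\frac12)$, where $z=1-\gamma_0^2/\varepsilon^2$ and $I$ is the regularized incomplete Beta function. Finally,
\[
I\bigl(z;a,\tfrac12\bigr)=\frac{z^a}{B(a,\frac12)}\int_0^1v^{a-1}(1-zv)^{-1/2}\,\mathrm dv\le z^a.\qedhere
\]
\end{proof}

\subsubsection{Case 2: Non-Linear Models}
\begin{theorem}[$\varepsilon$-VCP of Overfitted Models in Any VC Class]
\label{thm:main}
Let the data be $(\sigma,k)$-regular, and let $\F$ have VC dimension at most $d$, where $d\ge m$. Let $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $m\ge C\eta^{-2}(k+\log(2/\delta))$. Put
\[
\gamma_\star=\frac{C\sigma}{\eta}\sqrt{\frac dm\,\log\frac d{\eta m}\,\log\frac1\eta}.
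\]
Fix $\varepsilon>\gamma_\star$, and let $G=(1-\gamma_\star^2/\varepsilon^2)^{n/2}$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation}
\label{eq:main}
\bar p^\varepsilon\ \ge\ \frac1m\sum_{i=1}^m\min\{p_i^\varepsilon,G\}\ \ge\ \bigl(R^*-\widehat R(f)-\eta\bigr)\,G.
\end{equation}
\end{theorem}
\begin{proof}
Let $a=\eta/4$, $t=\sqrt{2\log(1/a)}$ and $r=r_\eta$. We choose the constant in $\gamma_\star$ so that $\gamma_\star^2\ge(1+t^2/a)r^2$. Define $\varepsilon'>0$ by $(1+a/n)\varepsilon'^2=\varepsilon^2-\gamma_\star^2$. Then
\begin{equation}
\label{eq:ratio}
(\varepsilon'/\varepsilon)^n=(1+a/n)^{-n/2}G\ge(1-a)G.
\end{equation}
Let $\bu$ be uniform on $\ball(0,\varepsilon')$, and let $h_{f,c}(\bx)=\Prob[f(\bx+\bu)\ne c]$ for $c\in\{0,1\}$. By Lemma~\ref{lem:entropy}, these functions form a class of entropy exponent $5d$. We work on the event, of probability at least $1-\delta$, on which \eqref{eq:kappa} holds and the left-hand side of \eqref{eq:uniform} is at most $\xi(r)$ throughout this class. Fix $f\in\F$ and put $b_i=h_{f,y_i}^{[r]}(\bx_i)\in[0,1]$.

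\textit{Step 1: the $b_i$ are large on average.} Since $h_{f,0}+h_{f,1}=1$,
\[
\frac1m\sum_i\mu_{j_i}(h_{f,y_i})=\sum_{j,c}\widehat\pi_{jc}\,\mu_j(h_{f,c})\ge\sum_j\min_c\widehat\pi_{jc}\ge\sum_j\min_c\pi_{jc}-\kappa\ge R^*-\kappa.
\]
The last step uses $\pi_{jc}=\pi_j\int\Prob[y=c\mid\bx]\,\mathrm d\mu_j$. Applying \eqref{eq:uniform} to $h_{f,0}$ and to $h_{f,1}$, and then \eqref{eq:small}, we get
\begin{equation}
\label{eq:bi}
\frac1m\sum_ib_i\ge R^*-\kappa-2\xi(r)\ge R^*-2a.
\end{equation}

\textit{Step 2: a large $b_i$ gives many counterfactuals.} Suppose that $f(\bx_i)=y_i$, and let $\|\bx'-\bx_i\|<r$. The point $\bx'+\bu$ is a counterfactual for $\bx_i$ with probability $h_{f,y_i}(\bx')$. For $0\le v\le1$, the cap $\{z_1\ge v\}$ of the unit ball lies in the ball of radius $\sqrt{1-v^2}$ centered at $(v,0,\dots,0)$. Its relative volume is thus at most $e^{-nv^2/2}$, and for $v>1$ it is empty. Hence, except with probability $e^{-t^2/2}=a$, we have $\langle\bu,\bx'-\bx_i\rangle\le tr\varepsilon'/\sqrt n$. In that case
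\[
\|\bx'+\bu-\bx_i\|^2<\varepsilon'^2+\frac{2tr\varepsilon'}{\sqrt n}+r^2\le\Bigl(1+\frac an\Bigr)\varepsilon'^2+\Bigl(1+\frac{t^2}a\Bigr)r^2\le\varepsilon^2.
\]
By \eqref{eq:ball}, it follows that $p_i^\varepsilon\ge(h_{f,y_i}(\bx')-a)(\varepsilon'/\varepsilon)^n$. If $b_i>a$, the supremum of $h_{f,y_i}$ over $\ball(\bx_i,r)$ is at least $b_i$. With \eqref{eq:ratio}, this gives
\[
p_i^\varepsilon\ge(b_i-a)(1-a)G\ge(b_i-2a)G.
\]
The resulting bound is trivial if $b_i\le a$.

\textit{Step 3: averaging.} Since $b_i\le1$, every index $i$ satisfies
\[
\min\{p_i^\varepsilon,G\}\ge\bigl(b_i-2a-\ind\{f(\bx_i)\ne y_i\}\bigr)G.
\]
Averaging over $i$ and using \eqref{eq:bi} proves \eqref{eq:main}.
\end{proof}

\noindent\textit{\textbf{Remark \#1:}} For fixed $\eta$ and large $m$, the model of Theorem~\ref{thm:linear} satisfies, with high probability for each $\varepsilon>\gamma_\star$,
\[
\Bigl(\frac12-\eta\Bigr)\Bigl(1-\frac{\gamma_\star^2}{\varepsilon^2}\Bigr)^{n/2}\le\bar p^\varepsilon\le\frac12\Bigl(1-\frac{\gamma_0^2}{\varepsilon^2}\Bigr)^{(n-1)/2},
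\qquad \frac{\gamma_\star}{\gamma_0}\le C_\eta\sqrt{\log\frac{d}{m}}.
\]
So the coefficient of $R^*-\widehat R(f)$ in \eqref{eq:main} cannot be increased. That model also has $\bar p^{\gamma_0}=0$, so $\gamma_\star$ cannot be taken below $\gamma_0$.

\smallskip
\noindent\textit{\textbf{Remark \#2:}} The trade-off has two scales. Once $\varepsilon>\gamma_\star$, the truncated sum in \eqref{eq:main} shows that at least a fraction $R^*-\widehat R(f)-\eta$ of the training points \textit{have} an $\varepsilon$-valid counterfactual. Once $\varepsilon\ge\gamma_\star\sqrt{n/\eta}$, we have $G\ge1-\eta$, and counterfactuals become \textit{common}: $\bar p^\varepsilon\ge R^*-\widehat R(f)-2\eta$. By Theorem~\ref{thm:linear}, the factor $\sqrt n$ between the two scales is necessary.

\subsection{Counterfactual Examples as a Certificate of Generalizability}
Theorem~\ref{thm:main} compares the training error with the Bayes error. If we only ask whether counterfactuals exist, we can control the whole generalization gap, even without label noise. We can also require the counterfactuals to lie in the support of the data. Let $\bar X^\varepsilon(f)$ be the fraction of training points that have an $\varepsilon$-valid counterfactual in $\M$.

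\begin{theorem}[Generalization Gap and Counterfactuals in the Support]
\label{thm:gap}
Let $\F$ have VC dimension at most $d$, where $d\ge m$, and let $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R(f)-\widehat R(f)\le\bar X^\varepsilon(f)+\frac{C\sigma}\varepsilon\sqrt{\frac{d\log(e+\varepsilon/\sigma)+\log(2/\delta)}m}+C\sqrt{\frac{k+\log(2/\delta)}m}.
\]
\end{theorem}
\begin{proof}
Write $\xi=\xi(\varepsilon)$. We may assume $\xi\le1$, since the claim is otherwise trivial. We use \eqref{eq:kappa}, and Theorem~\ref{thm:uniform} with $r=\varepsilon$ for the functions $\ind\{f\ne c\}$.

Let $ms_{jc}$ count the indices with $j_i=j$ and $f(\bx_i)=y_i=c$ that have no $\varepsilon$-valid counterfactual in $\M$. The envelope of $\ind\{f\ne c\}$ vanishes at these points, so
\begin{equation}
\label{eq:sjc}
\sum_{j,c}s_{jc}\,\mu_j(f\ne c)\le2\xi.
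\end{equation}
Choose labels $c_j$ with $a_j:=\mu_j(f\ne c_j)\le1/2$. Then \eqref{eq:sjc} gives $\sum_js_{j,1-c_j}\le4\xi$.

Let $\alpha_j$ be the probability that a fresh sample comes from component $j$ and is classified correctly. We have $\alpha_j\ge\max\{0,\pi_{jc_j}-\pi_ja_j\}$ and $s_{jc_j}\le\widehat\pi_{jc_j}$. Therefore
\[
s_{jc_j}-\alpha_j\le|\widehat\pi_{jc_j}-\pi_{jc_j}|+\min\{s_{jc_j},\pi_ja_j\}\le|\widehat\pi_{jc_j}-\pi_{jc_j}|+\sqrt{\pi_ja_js_{jc_j}}.
\]
We sum over $j$ and apply the Cauchy--Schwarz inequality together with \eqref{eq:sjc}. This yields
\[
1-\widehat R(f)-\bar X^\varepsilon(f)\le\sum_{j,c}s_{jc}\le1-R(f)+\kappa+\sqrt{2\xi}+4\xi,
\]
and the claim follows.
\end{proof}
Thus a model whose training points have few counterfactuals, at a radius well above $\sigma\sqrt{(d/m)\log(ed/m)}$, must generalize. This remains true when $d$ far exceeds $m$.

\section{Further Consequences}
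\label{sec:consequences}

\subsection{A Law of Robustness With Arbitrary Weights}
\begin{corollary}[Law of Robustness via Pseudo-Dimension]
\label{cor:lip}
Let $\Hc$ be a class of real-valued Borel functions with pseudo-dimension at most $d$, where $d\ge m$. Let $\eta,\delta,m$ be as in Theorem~\ref{thm:main}, and put $v^*=\E\operatorname{Var}(y\mid\bx)$. With probability at least $1-\delta$, every $h\in\Hc$ with $\frac1m\sum_i(h(\bx_i)-y_i)^2\le v^*-\eta$ has Lipschitz constant on $\M$ at least
\[
\frac{\eta}{C\sigma}\sqrt{\frac{m}{d\log(d/(\eta m))}}.
\]
\end{corollary}
\begin{proof}
Clipping to $[0,1]$ does not increase the error, the Lipschitz constant or the pseudo-dimension, so we assume that all values lie in $[0,1]$. Let $r=r_\eta$. If $h$ is $L$-Lipschitz on $\M$, then $h^{[r]}\le h+L^2r^2/4$ on $\M$, and likewise for $1-h$. Theorem~\ref{thm:uniform}, Lemma~\ref{lem:entropy} and \eqref{eq:small} give
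\[
\frac1m\sum_i|h(\bx_i)-\mu_{j_i}(h)|\le\frac\eta4+\frac{L^2r^2}4.
\]
The label and the component are independent given $\bx$. Hence
\[
\frac1m\sum_i(y_i-\mu_{j_i}(h))^2\ge\sum_{j,c}\pi_{jc}(c-\mu_j(h))^2-\kappa\ge v^*-\frac\eta4.
\]
The squared loss is $2$-Lipschitz on $[0,1]$, so $v^*-\eta\ge v^*-3\eta/4-L^2r^2/2$. That is, $L^2\ge\eta/(2r_\eta^2)$.
\end{proof}
A ReLU architecture with $P$ parameters and $\ell$ layers has pseudo-dimension $O(P\ell\log P)$ \citep{bhlm}. On the unit sphere, for $P\ge m$ and fixed $\eta$, fitting below the noise level thus requires a Lipschitz constant of order at least
\[
\frac1{\log P}\sqrt{\frac{mn}{P\ell}},
\]
whatever the size of the weights. At depth two, \citet{shmalo} obtains this rate with a single logarithm under the square root. Corollary~\ref{cor:lip} covers every depth. \citet{bs} show that their weight bound cannot simply be dropped for general models, and the corollary shows that a bound on the pseudo-dimension can replace it.

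\subsection{Total Extensions of Large-Margin Halfspaces}
\begin{corollary}[Nearly Linear VC Dimension]
\label{cor:disamb}
Let $n\ge3$ and $0<\alpha<\sqrt2$. Let $\F$ be any class of functions $\mathbb S^{n-1}\to\{0,1\}$ with finite VC dimension $d$. Suppose that for each $\bw\in\mathbb S^{n-1}$, some $f_{\bw}\in\F$ equals $1$ within distance $\alpha$ of $\bw$ and equals $0$ within distance $\alpha$ of $-\bw$. Then $d\log(ed)\ge\alpha^2n/C$.
\end{corollary}
\begin{proof}
The class contains two distinct functions, so $d\ge1$. Compose each member with one fixed Borel nearest-point map onto a finite $\alpha/2$-net of the sphere, and extend it by $0$ off the sphere. The new class is Borel, has VC dimension at most $d$, and satisfies the hypothesis with $\alpha/2$.

Apply Theorem~\ref{thm:uniform} to the functions $\ind\{f\ne c\}$, with $\mu$ uniform, $m=k=1$ and $\delta=1/3$. For $r=C\sigma\sqrt{d\log(ed)}$, the right-hand side of \eqref{eq:uniform} is below $1/2$. The points at which \eqref{eq:uniform} holds for all these functions have measure at least $2/3$, so they include an antipodal pair $\pm\bw$.

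Choose $c$ with $\mu(f_{\bw}\ne c)\ge1/2$. The function $f_{\bw}$ equals $c$ within distance $\alpha/2$ of one of the points $\pm\bw$. If $r\le\alpha/2$, the envelope of $\ind\{f_{\bw}\ne c\}$ vanishes at that point, which contradicts \eqref{eq:uniform}. So $r>\alpha/2$, and $\sigma^2=3/(n-2)\le9/n$ gives the claim.
\end{proof}
Halfspaces with margin $\tau\in(0,1)$ correspond to $\alpha^2=2(1-\tau)$. For fixed $\tau$, every total extension therefore has VC dimension $\Omega(n/\log n)$. Ordinary homogeneous halfspaces give an extension of VC dimension $n$.

\section{Limitations and Future Work}
\label{sec:limitations}
First, a factor $\sqrt{\log(d/m)}$ separates Theorems~\ref{thm:linear} and~\ref{thm:main}, and we do not know whether it is needed. The matching example requires $n\ge d$, and we have not optimized the dependence on $\eta$.

Second, we rely on Definition~\ref{def:data}. Some assumption on the data is necessary. Suppose that the inputs are uniform on a very large set of points at mutual distance at least $3\varepsilon$. Unions of at most $m$ of the $\varepsilon$-balls around these points have VC dimension $m$, and with high probability one of them memorizes random labels with $\bar p^\varepsilon=0$. We leave open whether isoperimetry alone suffices.

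Finally, the implication goes in one direction. A halfspace through the center of a Gaussian, with noiseless labels, generalizes perfectly and still has margins of order $\sigma$. A small $\varepsilon$-VCP at a suitable radius therefore rules out fitting below the noise level, but a large one does not prove it. We make no claim that the $\varepsilon$-VCP increases monotonically during training, and we report no experiments.

\section{Conclusion}
\label{sec:conclusion}
We proved a quantitative form of the trade-off proposed by \citet{veglianti}. On regular data, any model from a VC class that fits below the noise level has an average $\varepsilon$-VCP bounded below in proportion to its overfitting. The bound requires no control of the boundary or of the weights, and linear models nearly attain it. The uniform concentration inequality behind it also yields a generalization bound, a law of robustness, and a near-optimal lower bound for total extensions of large-margin halfspaces.

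\appendix
\section{Technical Appendices}

\subsection{A Penalized Gaussian Maximum}
We use three standard facts \citep{blm}. Here $V$ is a standard Gaussian vector in $\R^M$.
\begin{itemize}
\item \textit{Dudley's bound.} For a finite set $T\subset\R^M$, we have $\E\max_{b\in T}V\cdot b\le C\int_0^\infty\sqrt{\log N(T,v)}\,\mathrm dv$, where $N(T,v)$ is the least number of closed balls of radius $v$ that cover $T$.
\item \textit{Gaussian concentration.} If $Y$ is a $u$-Lipschitz function of $V$, then $\log\E e^{pY}\le p\,\E Y+p^2u^2/2$ for all $p>0$.
\item \textit{Entropy inequality.} For probability measures $\mathsf P,\mathsf Q$ and $\mathsf Q$-integrable $\Xi$, we have $\E_{\mathsf Q}\Xi\le\operatorname{KL}(\mathsf Q\|\mathsf P)+\log\E_{\mathsf P}e^{\Xi}$.
\end{itemize}

\begin{lemma}
\label{lem:offset}
Let $D\ge1$, $B>0$ and $\lambda\in(0,1]$. Let $T\subset\R^M$ be finite and nonempty, with $N(T,v)\le(eB/v)^D$ for $0<v\le B$. Then
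\[
\log\E\exp\max_{b\in T}\Bigl\{V\cdot b-\frac{1+\lambda}2\|b\|^2\Bigr\}\le CD\log\Bigl(e+\frac B{\sqrt{\lambda D}}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $u=\min\{B,\sqrt{\lambda D}\}$ and $\Lambda=D\log(eB/u)\ge D$. It suffices to prove the bound $C\Lambda$. Write each $b\in T$ as $b_0+b_1$, where $\|b_1\|\le u$ and $b_0$ belongs to a set $T_0$ of at most $e^\Lambda$ centers.

Let $p=1+\lambda/2$, whose conjugate exponent is $p'=(2+\lambda)/\lambda\le3/\lambda$. Young's inequality gives
\[
p\|b_0\|^2\le p(1+1/p')\|b\|^2+p(1+p')\|b_1\|^2\le(1+\lambda)\|b\|^2+6u^2/\lambda.
\]
The maximum in the statement is therefore at most $X+Y+3D$, where
\[
X=\max_{b_0\in T_0}\Bigl\{V\cdot b_0-\frac p2\|b_0\|^2\Bigr\},\qquad Y=\max_{b\in T}V\cdot b_1.
\]
Each variable $\exp(pV\cdot b_0-p^2\|b_0\|^2/2)$ has mean one, so $\E e^{pX}\le e^\Lambda$.

The vectors $b_1$ have norm at most $u$ and lie in at most $e^\Lambda$ translates of $T$. Their covering number at radius $v\le u$ is thus at most $(eB/v)^{2D}$. Dudley's bound gives
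\[
\E Y\le C\int_0^u\sqrt{2D\log(eB/v)}\,\mathrm dv\le Cu\sqrt\Lambda\le C\Lambda.
\]
Since $Y$ is $u$-Lipschitz, H\"older's inequality and Gaussian concentration yield
\[
\log\E e^{X+Y}\le\frac1p\log\E e^{pX}+\frac1{p'}\log\E e^{p'Y}\le\Lambda+\E Y+\frac{p'u^2}2\le C\Lambda.\qedhere
\]
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}
\begin{proof}
\textit{Step 1: passing to the latent space.} Condition on $j_1,\dots,j_m$. We may write $\bx_i=T_{j_i}(\bw_i)$, where $\bw=(\bw_1,\dots,\bw_m)$ has the standard Gaussian law $\gauss$ on $\R^M$, with $M=mq$. Put $\rho=r/\sigma$ and $D'=D+m$. For $h\in\Hc$ and $I\subseteq\{1,\dots,m\}$, define
\[
H(\bw)=\sum_{i\in I}h(T_{j_i}(\bw_i)),\qquad QH(\bw)=\sup_{\bz\in\R^M}\Bigl\{H(\bz)-\frac{\|\bz-\bw\|^2}{\rho^2}\Bigr\}.
\]
Each $T_j$ is $\sigma$-Lipschitz and takes values in $\M$. Hence $QH(\bw)\le\sum_{i\in I}h^{[r]}(\bx_i)$, while $\gauss(H)=\sum_{i\in I}\mu_{j_i}(h)$. Taking for $I$ the set of positive terms, we see that the sum in \eqref{eq:uniform} is at most
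\[
Z(\bw)=\sup_H\{\gauss(H)-QH(\bw)\}.
\]
It therefore suffices to show that $\gauss(Z>t)>\delta$ implies
\begin{equation}
\label{eq:goal}
t<C\rho^{-2}\bigl(D'\log(e+\rho)+\log(1/\delta)\bigr).
\end{equation}

The function $QH(\bw)+\|\bw\|^2/\rho^2$ is finite and convex, so $QH$ is continuous. Thus $\{Z>t\}$ is the union of the open sets $\{\gauss(H)-QH>t\}$, and countably many of them already cover it. If $\gauss(Z>t)>\delta$, some finite family $\Hc_0$ of functions $H$ gives a subunion $E$ with $\gauss(E)>\delta$.

Let $W$ have law $\gauss$ conditioned on $E$. Its relative entropy with respect to $\gauss$ is $K_0=\log(1/\gauss(E))<\log(1/\delta)$. Let $H^W$ be the first member of $\Hc_0$ whose open set contains $W$. Then
\begin{equation}
\label{eq:t}
t<\E\,\gauss(H^W)-\E\,QH^W(W).
\end{equation}

\textit{Step 2: covering the gradients.} For $\theta\in(0,\pi/2)$, write $c=\cos\theta$ and $s=\sin\theta$. Let $H_\theta(\ba)=\E H(c\ba+s\bz)$, where $\bz\sim\gauss$. This is the Ornstein--Uhlenbeck semigroup at time $-\log c$. It is smooth in $(\theta,\ba)$ and satisfies
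\begin{equation}
\label{eq:ou}
\nabla H_\theta(\ba)=\cot\theta\;\E[H(c\ba+s\bz)\,\bz],\qquad \partial_\theta H_\theta=\tan\theta\,\bigl(\Delta H_\theta-\ba\cdot\nabla H_\theta\bigr).
\end{equation}
The $i$-th block of the gradient is $\cot\theta\,\E[h(T_{j_i}(c\ba_i+s\bz_i))\,\bz_i]$ if $i\in I$, and zero otherwise.

Fix $\ba$ and $\theta$, and let $\nu$ be the average over $i$ of the laws of $T_{j_i}(c\ba_i+s\bz_i)$. Suppose that $H$ and $\widetilde H$ come from $h$ and $\widetilde h$ with the same set $I$. The coordinates of $\bz_i$ are orthonormal in $L^2$, so Bessel's inequality in each block gives
\[
\|\nabla H_\theta(\ba)-\nabla\widetilde H_\theta(\ba)\|^2\le m\cot^2\theta\;\|h-\widetilde h\|_{L^2(\nu)}^2.
\]
Consequently, for every $\ba$ and every $\zeta\in(0,1]$,
\begin{equation}
\label{eq:cover}
N\bigl(\{\nabla H_\theta(\ba):H\in\Hc_0\},\ \zeta\sqrt m\cot\theta\bigr)\le2^m(e/\zeta)^D\le(e/\zeta)^{D'}.
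\end{equation}

\textit{Step 3: the interpolation and its endpoints.} Let $W'\sim\gauss$ be independent of $W$, and set
\[
A=cW+sW',\qquad V=\partial_\theta A=-sW+cW',\qquad\beta=4\rho^{-2}e^{2\theta}s^2.
\]
Note that $W=cA-sV$, that $W'=sA+cV$, and that $\dot\beta:=\partial_\theta\beta=2\beta(1+\cot\theta)$. Define
\[
\Phi(\theta)=\beta\;\E_W\log\E_{W'}\exp\bigl(H^W_\theta(A)/\beta\bigr).
\]
As $\theta\to\pi/2$, the law $N(cA,s^2I)$ tends to $\gauss$ in total variation for fixed $W$ and $W'$, and $\beta$ has a positive limit. By bounded convergence,
\begin{equation}
\label{eq:right}
\lim_{\theta\to\pi/2}\Phi(\theta)=\E\,\gauss(H^W).
\end{equation}
For the other endpoint, we use $H^W(\bz)\le QH^W(W)+\|\bz-W\|^2/\rho^2$ and $cA-W=sV$. They give
\[
H^W_\theta(A)\le QH^W(W)+\frac{s^2}{\rho^2}\bigl(\|V\|^2+M\bigr).
\]
We also have $\|V\|^2\le\|W\|^2+\|W'\|^2$, $s^2/(\rho^2\beta)\le1/4$ and $\E e^{\|W'\|^2/4}=2^{M/2}$. Hence
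\[
\Phi(\theta)\le\E\,QH^W(W)+\frac{s^2}{\rho^2}\bigl(\E\|W\|^2+M\bigr)+\frac{\beta M\log2}2,
\]
and so
\begin{equation}
\label{eq:left}
\limsup_{\theta\to0}\Phi(\theta)\le\E\,QH^W(W).
\end{equation}

\textit{Step 4: the derivative.} Let $\langle\cdot\rangle$ denote expectation under the following tilted law of $(W,W')$. The vector $W$ keeps its law. Given $W$, the vector $W'$ has density proportional to $\exp(H_\theta^W(A)/\beta)$ with respect to $\gauss$. By the chain rule, the relative entropy of this law with respect to $\gauss\otimes\gauss$ is $K_0+K$, where
\[
K=\bigl(\langle H^W_\theta(A)\rangle-\Phi(\theta)\bigr)/\beta.
\]
On compact subintervals of $(0,\pi/2)$, the functions $H_\theta$ and their first two spatial derivatives are uniformly bounded, and $\partial_\theta H_\theta$ grows at most linearly. We may therefore differentiate under the expectations and integrate by parts. With $g=\nabla H_\theta^W(A)$, equation \eqref{eq:ou} gives
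\begin{equation}
\label{eq:der1}
\Phi'(\theta)=\langle V\cdot g\rangle+\tan\theta\,\bigl\langle\Delta H^W_\theta(A)-A\cdot g\bigr\rangle-\dot\beta K.
\end{equation}
We now integrate by parts in $W'$, holding $W$, and hence $H^W$, fixed:
\[
\langle W'\cdot g\rangle=s\,\bigl\langle\Delta H_\theta^W(A)+\|g\|^2/\beta\bigr\rangle.
\]
Substituting $W'=sA+cV$ and dividing by $c$, we obtain
\[
\tan\theta\,\bigl\langle\Delta H^W_\theta(A)-A\cdot g\bigr\rangle=\langle V\cdot g\rangle-\frac{\tan\theta}\beta\langle\|g\|^2\rangle.
\]
Insert this in \eqref{eq:der1} and put $b=2g/\dot\beta$. Since $\dot\beta\tan\theta/(4\beta)=(1+\tan\theta)/2$,
\begin{equation}
\label{eq:der2}
\Phi'(\theta)=\dot\beta\,\Bigl(\Bigl\langle V\cdot b-\frac{1+\tan\theta}2\|b\|^2\Bigr\rangle-K\Bigr).
\end{equation}

\textit{Step 5: removing the dependence on the sample.} Let $T(\ba)=\{2\nabla H_\theta(\ba)/\dot\beta:H\in\Hc_0\}$, and define
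\[
\Xi=\max_{b'\in T(A)}\Bigl\{V\cdot b'-\frac{1+s}2\|b'\|^2\Bigr\}.
\]
Since $b\in T(A)$ and $\tan\theta\ge s$, the tilted expectation in \eqref{eq:der2} is at most $\langle\Xi\rangle$. The entropy inequality bounds $\langle\Xi\rangle$ by $K_0+K+\log\E_{\gauss\otimes\gauss}e^\Xi$. The two occurrences of $K$ cancel, which leaves
\[
\Phi'(\theta)\le\dot\beta\,\bigl(K_0+\log\E_{\gauss\otimes\gauss}\,e^\Xi\bigr).
\]
Under $\gauss\otimes\gauss$, the vectors $A$ and $V$ are independent standard Gaussians. Condition on $A$. By \eqref{eq:cover}, Lemma~\ref{lem:offset} applies to $T(A)$ with exponent $D'$, with $\lambda=s$, and with
\[
B=\frac{2\sqrt m\cot\theta}{\dot\beta}\le\frac{\sqrt m}\beta\le\frac{\sqrt m\,\rho^2}{s^2}.
\]
As $D'\ge m$, it gives
\[
\log\E_{\gauss\otimes\gauss}\,e^\Xi\le CD'\log\bigl(e+\rho^2s^{-5/2}\bigr)\le CD'\Bigl(\log(e+\rho)+\log\frac1s\Bigr).
\]
Finally, $0<\dot\beta=8\rho^{-2}e^{2\theta}s(c+s)\le C\rho^{-2}$, and $\log(1/\sin\theta)$ is integrable on $(0,\pi/2)$. We integrate the bound on $\Phi'$ and use \eqref{eq:right} and \eqref{eq:left}:
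\[
\E\,\gauss(H^W)-\E\,QH^W(W)\le C\rho^{-2}\bigl(K_0+D'\log(e+\rho)\bigr).
\]
Together with \eqref{eq:t}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The Unit Sphere is Regular}
\label{app:sphere}
The contraction theorem of \citet{caffarelli} states that a probability measure with a log-concave density relative to $N(0,\sigma^2I)$ is a $1$-Lipschitz image of that Gaussian. In exponential coordinates at a pole, the uniform law on $\mathbb S^{n-1}$ has density proportional to $(\sin\|\bu\|/\|\bu\|)^{n-2}$ on the ball of radius $\pi$ in $\R^{n-1}$.

By Euler's product for the sine, $-\log(\sin t/t)-t^2/6$ is a power series in $t^2$ with non-negative coefficients for $|t|<\pi$. The density above is therefore log-concave relative to $N(0,\sigma^2I)$, with $\sigma^2=3/(n-2)$. The exponential map of the unit sphere is $1$-Lipschitz. Composing the two maps shows that the uniform law is $(\sigma,1)$-regular.

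\end{document}
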